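# Limit theory and bootstrap tests for the total time on test order under arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing limit theorems for the empirical total time on test (TTT) transform require an absolutely continuous quantile function. We show that the TTT curve, read along diagonal lines, has a Gaussian limit and a consistent bootstrap under a tail condition alone. In $L^1$ this condition is necessary and sufficient, and it holds whenever a moment of order $2/3$ exists. We deduce that the $L^1$ test of Lando and Legramanti is valid for all non-degenerate pairs with finite means. In contrast, for every $r>1$, their $L^r$ test can be oversized even under their assumptions. We give modified tests whose level is controlled uniformly, and we also treat the NBUE family and the excess wealth order.

## 1. Introduction

The total time on test and excess wealth orders are used in reliability, survival analysis and insurance (Shaked and Shanthikumar, 2007). Data in these fields are often discrete, rounded or heavy-tailed, and the asymptotic theory behind the bootstrap tests for these orders excludes all three cases. This paper develops a theory that covers them.

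For a cumulative distribution function (CDF) $H$ on $[0,\infty)$, write $\bar H=1-H$, let $\mu_H\le\infty$ be its mean, and let $Q_H$ be its left-continuous quantile function. Put $I_H(x)=\int_0^x\bar H$. For $p\in(0,1)$, the TTT transform is
$$T_H(p)=I_H(Q_H(p))=(1-p)Q_H(p)+\int_0^pQ_H(u)\,du. \tag{1}$$
If $\mu_H<\infty$, the excess wealth transform is $W_H=\mu_H-T_H$.

**Definition 1.** Let $X\sim F$ and $Y\sim G$ be non-negative. We write $X\ge_{ttt}Y$ if $T_F\ge T_G$, and $X\ge_{ew}Y$ if $W_F\ge W_G$.

Lando and Legramanti (2023), hereafter LL, test $\mathcal H_0^{ttt}:X\ge_{ttt}Y$ by bootstrapping an $L^r$ norm of the positive part of the estimated difference $T_G-T_F$. Their Theorem 1 gives a Gaussian limit for this difference, assuming continuous positive densities and moments of order $2+\epsilon$. It is stated in $C[0,1]$, but its proof uses the $L^1$ norm. The distinction matters: for the Weibull law with shape 2, the stated limit behaves near 0 like a Brownian motion divided by $2\sqrt p$, so it is unbounded.

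Uniform convergence does hold under further endpoint conditions on the density; see Csörgő et al. (1986) and, for dependent data, Csörgő and Yu (1997). The sharpest related results in $L^1$ are due to Beare and Kaji. They show that the quantile process converges in $L^1$ if and only if $Q_F$ is locally absolutely continuous and $\int\bar F^{1/2}<\infty$ (Beare and Kaji, 2026a). By (1), these conditions suffice for the TTT process. They also show that the empirical process of the second term in (1) converges in $L^1$ if and only if $\int\bar F^{3/2}<\infty$ (Beare and Kaji, 2026b). Neither result handles the first term when $Q_F$ has a jump or a singular part, as it does for every non-constant discrete law.

One response to such irregularity is to weaken the topology (Bücher et al., 2014). We instead change the parametrisation of the curve, by the classical device that underlies the Lévy metric and the work of Minty (1962). This leaves both the order and the $L^1$ statistic unchanged, and it gives the following results.

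- Theorem 1 of LL has a version in every $L^r$, $r<\infty$, with no smoothness assumption. The moment $2+\epsilon$ is replaced by a sharp tail condition, which a moment of order $2r/(r+2)$ implies. The $L^1$ form of their theorem is a special case.
- In the uniform norm, a Gaussian-driven approximation holds uniformly over any family of laws with uniformly integrable squares.
- Among the $L^r$ tests of LL, the one with $r=1$ is valid at all levels below $1/2$ for all non-degenerate pairs with finite means, and it is the only one with this property.

Section 2 defines the statistics, and Section 3 contains the main results. Sections 4 and 5 treat the NBUE (new better than used in expectation) family and the excess wealth order. Proofs are collected in the Appendix.

## 2. Construction of the tests

Let $\Psi_r(v)=\|v_+\|_r$, where the norm is taken over the domain of $v$. We write $\iota$ for the identity, $|E|$ for Lebesgue measure, $\rightsquigarrow$ for weak convergence and $\to_p$ for convergence in probability.

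For a nondecreasing $T:(0,1)\to\mathbb R$, define
$$R[T](s)=|\{p\in(0,1):p+T(p)\le s\}|,\qquad s\in\mathbb R.$$
This is the abscissa at which the line $p+t=s$ meets the graph of $T$, once its jumps are filled in. We call $R_H=R[T_H]$ the *diagonal TTT transform*.

**Lemma 1.** *Let $T_1,T_2$ be nondecreasing and $R_i=R[T_i]$.*

1. *$R_i$ is a 1-Lipschitz CDF, and $R_i^{-1}\{p\}=[p+T_i(p-),\,p+T_i(p+)]$ for $p\in(0,1)$.*
2. *For $1\le r<\infty$ and $s_0\ge-\infty$,*
$$\int_{s_0}^\infty(R_1-R_2)_+^r\,ds\le\int_{R_2(s_0)}^1(T_2-T_1)_+^r\,dp,$$
*with equality when $r=1$ and $s_0=-\infty$.*

Put $\delta=T_G-T_F$ and $\xi=R_F-R_G$. By Lemma 1, $\Psi_1(\xi)=\Psi_1(\delta)$, so $\mathcal H_0^{ttt}$ holds if and only if $\xi\le0$. For $r>1$, $\Psi_r(\xi)$ is a different measure of departure from the null hypothesis. It depends on the unit of time, which we regard as fixed in advance.

### 2.1. Estimation

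We use the two sampling schemes of LL: independent i.i.d. samples of sizes $n$ and $m$, or $n=m$ i.i.d. matched pairs. We let $n,m\to\infty$ with $n/(n+m)\to\lambda\in[0,1]$, and put $\rho=\sqrt{nm/(n+m)}$.

The empirical CDFs are $F_n$ and $G_m$. A star denotes resampling with replacement, separately from each sample or by pairs, according to the scheme. The symbol $\mathbb P^*$ denotes probability given the data. Let
$$\widehat\delta=T_{G_m}-T_{F_n},\qquad \widehat\xi=R_{F_n}-R_{G_m},$$
and define $\widehat\delta^*,\widehat\xi^*$ likewise. Then $\Psi_1(\widehat\xi)=\Psi_1(\widehat\delta)$. Here $T_{F_n}$ is a step function, as in the simulations of LL. Propositions 1 and 2 below also cover its linear interpolation on the grid $k/n$.

By Sklar's theorem we may write $X_i=Q_F(U_i)$ and $Y_i=Q_G(V_i)$, where $U_i,V_i$ are uniform with copula $C$. Under independent sampling, $C$ is the product copula. If $\gamma_n$ is the empirical CDF of the $U_i$, then $F_n=\gamma_n\circ F$ and $F_n^*=\gamma_n^*\circ F$.

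The process $\sqrt n(\gamma_n-\iota)$ and its analogue for the $V_i$ converge to Brownian bridges $(\mathcal B_1,\mathcal B_2)$ with cross-covariance $C(p,q)-pq$. Jointly with them, any $K$ replicates of $\sqrt n(\gamma_n^*-\gamma_n)$ and its analogue converge to $K$ independent copies $(\mathcal B_1^*,\mathcal B_2^*)$. This remains true along a convergent sequence of copulas. Indeed, the law of each coordinate is free of $C$, which gives tightness, and the Lindeberg theorem, applied conditionally for the replicates, gives the finite-dimensional limits.

For each $K$, we use Skorokhod's theorem to make these convergences uniform and almost sure. Convergence in probability to a random limit always refers to this coupling. It implies weak convergence and, for the starred processes, conditional weak convergence in probability (Bücher and Kojadinovic, 2019).

## 3. Consistency

### 3.1. Asymptotic properties of the test statistics

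Consider the processes
$$t_n=\sqrt n(T_{F_n}-T_F),\qquad z_n=\sqrt n(R_{F_n}-R_F),\qquad z_n^*=\sqrt n(R_{F_n^*}-R_{F_n}).$$
For every $F$, the derivative $\theta_F=R_F'\in[0,1]$ exists almost everywhere. Let $x_F(s)=\inf\{x\ge0:F(x)+I_F(x)\ge s\}$ for $s<1+\mu_F$, and $x_F(s)=\infty$ otherwise. Put
$$a(s)=\mathcal B_1(R_F(s)),\qquad b(s)=\int_0^{x_F(s)}\mathcal B_1(F(y))\,dy. \tag{2}$$
Define the centred Gaussian process
$$\mathcal Z_F=(1-\theta_F)\,a+\theta_F\,b$$
on $(0,1+\mu_F)$, and set it to zero elsewhere. The process $\mathcal Z_G$ is built in the same way from $\mathcal B_2$, and starred versions use the starred bridges. Finally, let
$$J_r(F)=\int_0^\infty x^{r-1}\bar F(x)^{1+r/2}\,dx.$$

**Theorem 1.** *Let $F$ and $G$ be arbitrary CDFs on $[0,\infty)$, and let $1\le r<\infty$.*

1. *If $J_r(F)<\infty$, then $z_n\to_p\mathcal Z_F$ and $z_n^*\to_p\mathcal Z_F^*$ in $L^r(\mathbb R)$. If also $J_r(G)<\infty$, then under both sampling schemes*
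$$\rho(\widehat\xi-\xi)\rightsquigarrow\widetilde{\mathcal Z}=\sqrt{1-\lambda}\,\mathcal Z_F-\sqrt\lambda\,\mathcal Z_G\quad\text{in }L^r(\mathbb R),$$
*and $\rho(\widehat\xi^*-\widehat\xi)$ has the same limit conditionally on the data.*
2. *Conversely, suppose that $\|z_n\|_r=O_p(1)$. If $r=1$, or if $F$ is discrete, then $J_r(F)<\infty$.*
3. *If $J_1(F)<\infty$, then $\int_0^1\varphi\, t_n\,dp\to_p-\int\varphi\,d\mathcal T_F$ for every $\varphi\in C[0,1]$, where $\mathcal T_F$ is the random signed measure on $(0,1)$ given by*
$$\mathcal T_F(dp)=(1-p)\mathcal B_1(p)\,dQ_F(p)+\Big(\int_{(0,p)}\mathcal B_1\,dQ_F\Big)dp.$$
*If, in addition, $Q_F$ is locally absolutely continuous, then $t_n\to_p-d\mathcal T_F/dp$ in $L^1(0,1)$.*

By Markov's inequality, $J_r(F)<\infty$ whenever $\mathbb EX^{2r/(r+2)}<\infty$. A finite mean therefore suffices for $r\le2$, and a finite variance for all finite $r$. The condition $J_1(F)<\infty$ is the one that Beare and Kaji (2026b) found for integrated quantiles. The last statement of part 3, applied to both samples, gives the $L^1$ form of Theorem 1 of LL.

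The null limit of the statistics depends on the contact set $\mathcal C=\{s:\xi(s)=0\}$, as in Linton et al. (2010).

**Corollary 1.** *Let $1\le r<\infty$ and $J_r(F),J_r(G)<\infty$. Under $\mathcal H_0^{ttt}$,*
$$\rho\Psi_r(\widehat\xi)\rightsquigarrow L_r=\Psi_r(\widetilde{\mathcal Z}\,1_{\mathcal C}).$$
*Otherwise, $\rho\Psi_r(\widehat\xi)\to_p\infty$. In particular, $L_1$ is the exact null limit of the statistic $\rho\Psi_1(\widehat\delta)$ of LL.*

Since $\theta_F$ may be discontinuous, $z_n$ need not converge uniformly. Replacing the derivative by a difference quotient repairs this. Let
$$\tau_n(s)=s-\frac{a(s)-b(s)}{\sqrt n},\qquad \mathcal Z_{F,n}=a+\sqrt n\,(R_F\circ\tau_n-R_F),$$
and let $\mathcal Z_{F,n}^*$ be the same function of $\mathcal B_1^*$.

**Theorem 2.** *Let $F$ vary with $n$ within a family of laws under which $X^2$ is uniformly integrable. Then $a$ and $b$ are well defined and continuous, $\|a\|_\infty+\|b\|_\infty=O_p(1)$, and*
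$$\|z_n-\mathcal Z_{F,n}\|_\infty\to_p0,\qquad \|z_n^*-\mathcal Z^*_{F,n}\circ\tau_n\|_\infty\to_p0.$$
*If $F$ is fixed, then $\|z_n\|_\infty\to_p\operatorname{ess\,sup}|\mathcal Z_F|$ and $\|z_n^*\|_\infty\to_p\operatorname{ess\,sup}|\mathcal Z_F^*|$.*

Thus, under a finite variance, the bootstrap is always correct in the uniform norm up to a change of argument of order $n^{-1/2}$. The quantity $\|R_{F_n}-R_F\|_\infty$ is the Lévy distance between the empirical and true TTT curves.

### 3.2. Bootstrap-based decision rules

Each test rejects when its $p$-value is below $\alpha$. The $p$-value of LL and its diagonal counterpart are
$$\pi_r=\mathbb P^*\{\Psi_r(\widehat\delta^*-\widehat\delta)>\Psi_r(\widehat\delta)\},\qquad \pi_r'=\mathbb P^*\{\Psi_r(\widehat\xi^*-\widehat\xi)>\Psi_r(\widehat\xi)\}.$$
For $r=1$ the two test statistics agree, but the bootstrap statistics do not, so $\pi_1$ needs its own argument. We only exclude trivial cases.

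**Assumption 1.** The variable $\sqrt{1-\lambda}\,X_1-\sqrt\lambda\,Y_1$ is not almost surely constant.

**Proposition 1.** *Let Assumption 1 hold, and let $0<\alpha<1/2$, $1\le r<\infty$ and $J_r(F),J_r(G)<\infty$. Let $\pi=\pi_r'$ or, when $r=1$, either $\pi_1'$ or $\pi_1$.*

1. *Under $\mathcal H_0^{ttt}$, $\limsup\mathbb P(\pi<\alpha)\le\alpha$. If $F=G$, then $\mathbb P(\pi_r'<\alpha)\to\alpha$.*
2. *If $\mathcal H_0^{ttt}$ fails, $\mathbb P(\pi<\alpha)\to1$.*

The $L^1$ test of LL can therefore be used unchanged on discrete or heavy-tailed data. The next result shows that their Proposition 1 fails for every other exponent.

**Proposition 2.** *Consider independent sampling with $n=m$, and let $1<r\le\infty$. There is $\eta_r>0$ with the following property. For every sufficiently small $\alpha$, there is a continuous, strictly positive density $f$ on $[0,\infty)$, with $f(x)=o(e^{-x})$, such that*
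$$\limsup_n\mathbb P(\pi_r<\alpha)\ge\alpha^{1-\eta_r}$$
*when both samples are drawn from $f$. For $r=\infty$, this upper limit can exceed $0.08$ at $\alpha=0.05$, and $0.03$ at $\alpha=0.01$.*

Theorem 2 leads to a rule that works for all $r\in[1,\infty]$, uniformly in the distributions. Choose $h=h_{n,m}\le1$ with $\rho h\to\infty$, and put
$$e^*(s)=\sup_{|t-s|\le h}(R_{F_n^*}-R_{F_n})(t)-\inf_{|t-s|\le h}(R_{G_m^*}-R_{G_m})(t).$$
Fix an arbitrarily small tolerance $\eta>0$, a device borrowed from Andrews and Shi (2013), and define
$$\pi_r''=\mathbb P^*\{\rho\Psi_r(e^*)+\eta>\rho\Psi_r(\widehat\xi)\}.$$

**Proposition 3.** *Let $\mathcal P$ be a family of laws of $(X_1,Y_1)$ under which $X_1^2$ and $Y_1^2$ are uniformly integrable. Let $1\le r\le\infty$ and $0<\alpha<1$.*

1. *$\limsup\,\sup\mathbb P(\pi_r''<\alpha)\le\alpha$, where the supremum runs over the members of $\mathcal P$ that satisfy $\mathcal H_0^{ttt}$.*
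2. *$\mathbb P(\pi_r''<\alpha)\to1$ along every sequence in $\mathcal P$ with $\rho\Psi_r(\xi)\to\infty$.*

We do not know whether the level of the test based on $\pi_1$ is also controlled uniformly.

## 4. Goodness-of-fit tests for the NBUE family

Let $S_H=T_H/\mu_H$. A lifetime $X$ is NBUE if and only if $S_F\ge\iota$. The $L^1$ test of LL for this hypothesis has $p$-value
$$\pi^{N}=\mathbb P^*\{\Psi_1(S_{F_n}-S_{F_n^*})>\Psi_1(\iota-S_{F_n})\}.$$

**Proposition 4.** *Let $X$ be non-constant with a finite mean, and let $0<\alpha<1/2$. If $X$ is NBUE, then $\limsup\mathbb P(\pi^N<\alpha)\le\alpha$. Otherwise, $\mathbb P(\pi^N<\alpha)\to1$.*

## 5. Tests for the excess wealth order

The function $-W_H=T_H-\mu_H$ is nondecreasing, and $X\ge_{ew}Y$ means $-W_G\ge-W_F$. We may therefore define $\pi_1$ and $\pi_r''$ for this order by using $-W_H$ in place of $T_H$ and exchanging the two samples. The resulting $\pi_1$ is again the $p$-value of LL. Because the sample mean now enters, we assume finite variances.

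**Proposition 5.** *Let Assumption 1 hold, let $X$ and $Y$ have finite variances, and let $0<\alpha<1/2$. If $X\ge_{ew}Y$, then $\limsup\mathbb P(\pi_1<\alpha)\le\alpha$. Otherwise, $\mathbb P(\pi_1<\alpha)\to1$. Moreover, Proposition 3 holds for the excess wealth order.*

## Appendix: Proofs

Throughout, $\gamma$ is either $\gamma_n$ or $\gamma_n^*$, and $H=\gamma\circ F$, so that $Q_H=Q_F\circ\gamma^{-1}$. The function $g_n=\sqrt n(\gamma-\iota)$ converges uniformly to $g=\mathcal B_1$ or $g=\mathcal B_1+\mathcal B_1^*$, respectively. By the lemma of Vervaat (1972), $\sqrt n(\gamma^{-1}-\iota)\to-g$ uniformly.

We write $a_n,b_n$ and $a_g,b_g$ for the functions (2) built from $g_n$ and from $g$. We also use the identity
$$T_H(p)=T_F(\gamma^{-1}(p))-n^{-1/2}\int_0^{Q_H(p)}g_n(F(y))\,dy. \tag{3}$$

**Proof of Lemma 1.** Let $A_i=\iota+T_i$. Part 1 follows from $A_i(q)-A_i(p)\ge q-p$ for $q>p$.

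Up to a null set, the planar sets $\{R_2(s)<p<R_1(s)\}$ and $\{A_1(p)<s<A_2(p)\}$ coincide. On them,
$$p-R_2(s)=R_2(A_2(p))-R_2(s)\le A_2(p)-s.$$
Integrate $r(p-R_2(s))^{r-1}$ over the part where $s>s_0$. Integrating first in $p$ gives the left side of part 2. Integrating first in $s$ gives the bound, and the stated equality. ∎

If $T_2-T_1\in L^1$ and $\varphi\in C[0,1]$, the same use of Fubini's theorem gives
$$\int_0^1\varphi\,(T_2-T_1)\,dp=\int_{\mathbb R}\int_{R_2(s)}^{R_1(s)}\varphi(p)\,dp\,ds. \tag{4}$$

The next lemma says that sampling displaces each point of the TTT curve by an amount that is exactly linear in $g_n$.

**Lemma 2.** *For every $s\in\mathbb R$,*
$$R_H\big(s+n^{-1/2}\{a_n(s)-b_n(s)\}\big)=R_F(s)+n^{-1/2}a_n(s). \tag{5}$$
*The function $\widetilde R=R[I_F\circ Q_H]$ satisfies the same identity with $b_n$ replaced by $0$. For real $u,v$ and $s'=s-n^{-1/2}(u-v)$,*
$$\big|\sqrt n\{R_H(s)-R_F(s')\}-u\big|\le2|a_n(s')-u|+|b_n(s')-v|. \tag{6}$$

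*Proof.* Suppose that $H(x-)\le p\le H(x)$. Then $Q_H\le x$ on $(0,p)$ and $Q_H\ge x$ on $(p,1)$. Hence, for every nondecreasing $I$,
$$R[I\circ Q_H](p+I(x))=p. \tag{7}$$
This holds for any CDF, and in particular for $F$.

Let $0<s<1+\mu_F$, $x=x_F(s)$ and $p=s-I_F(x)$. Then $F(x-)\le p\le F(x)$, so $R_F(s)=p$. Also $H(x-)\le\gamma(p)\le H(x)$. Applying (7) at $(x,\gamma(p))$ with $I=I_H$ gives (5), and taking $I=I_F$ gives the identity for $\widetilde R$.

For $s\le0$, both sides are $0$. For $s\ge1+\mu_F$, both sides are $1$, because $a_n(s)=0$ and $b_n(s)=\sqrt n(\mu_F-\mu_H)$. Finally, (6) follows from (5) at $s'$ and the Lipschitz property of $R_H$. ∎

The proof shows that $I_F(x_F(s))=s-R_F(s)$ on $(0,1+\mu_F)$, so $I_F\circ x_F$ is 1-Lipschitz. Splitting the integral according to whether $\bar F\ge\epsilon$, we get, for all $M<\infty$ and $\epsilon\in(0,1)$,
$$\Big|\int_{x_F(s)\wedge M}^{x_F(s')\wedge M}g(F(y))\,dy\Big|\le\frac{\|g\|_\infty}{\epsilon}|s-s'|+M\sup_{p\ge1-\epsilon}|g(p)|. \tag{8}$$
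The right side does not depend on $F$.

**Proof of Theorem 1.**

*Local convergence.* Fix $s_0<1+\mu_F$. On a slightly larger half-line than $(-\infty,s_0]$, $x_F$ is bounded. There $a_n\to a_g$ and $b_n\to b_g$ uniformly. The limits are bounded and, by (8), uniformly continuous. Taking $u=a_g(s)$ and $v=b_g(s)$ in (6) gives
$$\sqrt n(R_H-R_F)(s)=a_g(s)+\sqrt n\Big\{R_F\Big(s-\frac{a_g(s)-b_g(s)}{\sqrt n}\Big)-R_F(s)\Big\}+o(1), \tag{9}$$
uniformly in $s\le s_0$. The right side is uniformly bounded, and it tends to $(1-\theta_F)a_g+\theta_Fb_g$ wherever $R_F$ is differentiable. Convergence therefore holds almost everywhere and in $L^r(-\infty,s_0]$, with no assumption on $F$.

*A moment bound.* For $\kappa>1$, let $\Omega$ be the event that $1-\gamma_n\le\kappa(1-\iota)$ and $1-\gamma_n^*\le\kappa(1-\gamma_n)$. By Daniels' theorem (see Shorack and Wellner, 1986), the first inequality fails with probability $1/\kappa$. The second fails with probability at most $1/\kappa$, because, given the data, $\gamma_n^*$ is distributed as a uniform empirical CDF composed with $\gamma_n$. Thus $\mathbb P(\Omega)\ge1-2/\kappa$.

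With $c$ depending only on $r$ and $\kappa$,
$$\mathbb E\big[|g_n(p)|^r1_\Omega\big]\le c\,(1-p)^{r/2}. \tag{10}$$
If $n(1-p)<1$, this follows from $|g_n(p)|\le\kappa^2\sqrt n(1-p)$ on $\Omega$. Otherwise, apply the binomial bound $\mathbb E|N-\mathbb EN|^r\le c_r(1+\mathbb EN)^{r/2}$ to $n(1-\gamma_n(p))$ and, conditionally, to $n(1-\gamma_n^*(p))$.

*The tail.* Assume $J_r(F)<\infty$, and write $R_H-R_F=(R_H-\widetilde R)+(\widetilde R-R_F)$.

Since $\widetilde R$ is nondecreasing and 1-Lipschitz, Lemma 2 gives $\sqrt n|\widetilde R-R_F|\le|a_n|$. By (10),
$$\mathbb E\Big[1_\Omega\, n^{r/2}\int_{s_0}^\infty|\widetilde R-R_F|^r\Big]\le c\int_{s_0}^\infty(1-R_F)^{r/2}.$$
This tends to zero as $s_0\uparrow1+\mu_F$, because
$$\int_0^\infty(1-R_F)^{r/2}=\frac r2\int_0^1(1-p)^{r/2-1}\{p+T_F(p)\}\,dp\le1+\int_0^\infty\bar F^{1+r/2}<\infty.$$

For the other term, take $s_0$ so large that $p_0=2R_F(s_0)-1>0$. Since $p_0<R_F(s_0)$, eventually $R_H(s_0)$ and $\widetilde R(s_0)$ exceed $p_0$. Put $\beta(x)=\int_0^x|g_n\circ F|$. On $\Omega$ we have $Q_H(p)\le Q_F(1-(1-p)/\kappa^2)$. Lemma 1 then yields
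$$n^{r/2}\int_{s_0}^\infty|R_H-\widetilde R|^r\le\int_{p_0}^1\beta(Q_H(p))^r\,dp\le\kappa^2\int_{p_0}^1\beta(Q_F(p))^r\,dp.$$
By Minkowski's inequality and (10), $\mathbb E[1_\Omega\,\beta(Q_F(p))^r]\le c\,k_1(p)^r$, where
$$k_1(p)=\int_0^{Q_F(p)}\bar F^{1/2}=k(p)+\frac12\int_0^p\frac{k(u)}{1-u}\,du,\qquad k(p)=\sqrt{1-p}\,Q_F(p).$$
Tonelli's theorem gives $\|k\|_r^r=\frac{2r}{r+2}J_r(F)$. In particular, $J_r<\infty$ implies $J_1<\infty$. Hardy's inequality gives $\|k_1\|_r\le(1+r/2)\|k\|_r<\infty$. Hence $\int_{p_0}^1k_1^r\to0$ as $s_0\uparrow1+\mu_F$.

Since $\kappa$ is arbitrary, for every $\epsilon>0$,
$$\lim_{s_0\uparrow1+\mu_F}\ \limsup_n\ \mathbb P\Big(n^{r/2}\int_{s_0}^\infty|R_H-R_F|^r>\epsilon\Big)=0.$$
Fatou's lemma gives the same tail bound for the limit. Together with local convergence, this proves convergence in probability in $L^r(\mathbb R)$. Subtracting the two choices of $\gamma$ gives the claim for $z_n^*$, and combining the two samples completes part 1.

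*Part 2.* Local convergence and Fatou's lemma give $\|\mathcal Z_F\|_r<\infty$ almost surely. By Fernique's theorem, $\int\{\operatorname{Var}\mathcal Z_F(s)\}^{r/2}ds<\infty$. The variables $a(s)$ and $b(s)$ are non-negatively correlated, so
$$\operatorname{Var}\mathcal Z_F(s)\ge\theta_F(s)^2\operatorname{Var}b(s)=\theta_F(s)^2\operatorname{Var}(X\wedge x_F(s)).$$
If $F$ is discrete, then $\theta_F=1$ on intervals of total length one, so $\theta_F=0$ almost everywhere else. In both cases of part 2, therefore, $\theta_F^r=\theta_F$.

Substituting $p=R_F(s)$ and using $x_F(p+T_F(p))=Q_F(p)$, we obtain $\int_0^1\{\operatorname{Var}(X\wedge Q_F(p))\}^{r/2}dp<\infty$. For $p>1/2$, comparison of two independent copies of $X$ gives
$$\operatorname{Var}(X\wedge Q_F(p))\ge\tfrac12(1-p)\{Q_F(p)-Q_F(1/2)\}^2.$$
Hence $k\in L^r$, that is, $J_r(F)<\infty$.

*Part 3.* By (4) and part 1, $\int\varphi\, t_n\to_p-\int\varphi(R_F)\mathcal Z_F\,ds$. On $(0,1)$, the map $R_F$ carries $\theta_F\,ds$ to $dp$, and it carries $(1-\theta_F)\,ds$ to $dT_F=(1-p)\,dQ_F$. Moreover, $\mathcal Z_F=0$ almost everywhere on the set where $R_F\in\{0,1\}$. The image of $\mathcal Z_F\,ds$ is therefore $\mathcal T_F$.

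Now let $Q_F$ be locally absolutely continuous. By (3), $t_n\to-d\mathcal T_F/dp$ almost everywhere. The map $R_F$ is injective on $\{0<R_F<1\}$, so
$$\|t_n\|_1=\|z_n\|_1\to_p\|\mathcal Z_F\|_1=\|d\mathcal T_F/dp\|_1.$$
Scheffé's lemma, applied along subsequences, completes the proof. ∎

**Proof of Corollary 1.** By Theorem 1, $\rho\Psi_r(\widehat\xi)=\Psi_r(\widetilde{\mathcal Z}+\rho\xi)+o_p(1)$. If $\xi\le0$, apply dominated convergence. Otherwise, the right side is at least $\rho\Psi_r(\xi)-O_p(1)$. ∎

**Proof of Theorem 2.** The functions $y\mapsto(y\wedge x-M)_+$, $x\ge M$, are totally ordered. They form a VC-subgraph class of index 2 with envelope $(y-M)_+$. For such a class, the expected supremum of the empirical process is at most a universal constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Applying this to the sample and, conditionally, to the resample gives
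$$\mathbb E\sup_{x\ge M}\Big|\int_M^xg_n\circ F\Big|\le c\,\{\mathbb E(X-M)_+^2\}^{1/2}.$$
By Fatou's lemma the same bound holds for $g$, for each $F$. It follows that $\int_0^\infty g\circ F$ exists almost surely as an improper integral.

The bound tends to zero as $M\to\infty$, uniformly over the family. Together with (8), it shows that $b_g$ is uniformly continuous, that $\|b_g\|_\infty=O_p(1)$ and $\|b_n-b_g\|_\infty\to_p0$, and that
$$\sup_{|s-s'|\le\epsilon_n}|b_g(s)-b_g(s')|\to_p0\quad\text{whenever }\epsilon_n\to0.$$
The same facts are immediate for $a_g$. By (6), expansion (9) now holds uniformly on $\mathbb R$, with remainder $o_p(1)$. For $\gamma=\gamma_n$ this is the first approximation.

Subtracting the two versions of (9) gives, uniformly in $s$,
$$z_n^*(s)=a^*(s)+\sqrt n\Big\{R_F\Big(\tau_n(s)-\frac{a^*(s)-b^*(s)}{\sqrt n}\Big)-R_F(\tau_n(s))\Big\}+o_p(1).$$
Replacing $a^*(s)$ and $b^*(s)$ by their values at $\tau_n(s)$ costs $o_p(1)$, since $R_F$ is 1-Lipschitz. This is the second approximation.

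Now fix $F$. If $a(s)\ne b(s)$, then $\mathcal Z_{F,n}(s)$ differs by $o(1)$, uniformly in $s$, from the average of $\mathcal Z_F$ between $s$ and $\tau_n(s)$. If $a(s)=b(s)$, it equals the essential limit of $\mathcal Z_F$ at $s$. Hence $\limsup\|\mathcal Z_{F,n}\|_\infty\le\operatorname{ess\,sup}|\mathcal Z_F|$. Convergence almost everywhere gives the matching lower bound. The bootstrap statement follows because $\tau_n$ is onto. ∎

**Lemma 3.** *Let $\Lambda^*$ be a bootstrap statistic, and let $L$ be a random variable whose law may depend on $n$. Suppose that, for every $K$, the $K$ replicates satisfy $\Lambda^{*k}\ge L^{k}-o_p(1)$, where the $L^k$ are independent copies of $L$. Then, for all constants $c_n$ and all $\epsilon>0$,*
$$\mathbb P^*(\Lambda^*>c_n-\epsilon)\ge\mathbb P(L\ge c_n)-o_p(1).$$

*Proof.* With probability tending to one,
$$K^{-1}\sum_k1\{\Lambda^{*k}>c_n-\epsilon\}\ge K^{-1}\sum_k1\{L^k\ge c_n\}.$$
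By Chebyshev's inequality, each average is within $t$ of the corresponding probability in the statement, except with probability $1/(4Kt^2)$. Let $n\to\infty$ and then $K\to\infty$. ∎

**Proof of Proposition 1.** Let $\Lambda$ and $\Lambda^*$ be the test statistic and the bootstrap statistic, multiplied by $\rho$. By Theorem 1 and Lemma 1, $\Lambda^*=O_p(1)$ for both tests. Part 2 then follows from Corollary 1. From now on, assume $\mathcal H_0^{ttt}$.

*Step 1: $\Lambda^*\ge L_r^*-o_p(1)$, where $L_r^*=\Psi_r(\widetilde{\mathcal Z}^*1_{\mathcal C})$.* For $\pi_r'$ this is immediate from Theorem 1.

For $\pi_1$, put $\Delta=\rho(\widehat\delta^*-\widehat\delta)$. It suffices to argue pathwise, along a subsequence on which the convergences in Theorem 1 hold almost surely. By (4), $\int\varphi\Delta\to\int\varphi\,d\nu$ for all $\varphi\in C[0,1]$, where
$$\nu(E)=\sqrt{1-\lambda}\int_{R_F^{-1}E}\mathcal Z_F^*\,ds-\sqrt\lambda\int_{R_G^{-1}E}\mathcal Z_G^*\,ds.$$

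Let $D\subset(0,1)$ be the countable set of points at which $T_F$ or $T_G$ jumps. Define
$$E=\{p\in(0,1)\setminus D:\ T_F(p)=T_G(p),\ \widetilde{\mathcal Z}^*(p+T_F(p))>0\},$$
and let $\mathcal C_p=\{s:R_F(s)=R_G(s)=p\}$. By Lemma 1, both $R_F^{-1}E$ and $R_G^{-1}E$ equal the part of $\mathcal C$ where $R_F\in(0,1)\setminus D$ and $\widetilde{\mathcal Z}^*>0$.

Almost everywhere on $\mathcal C_p$ we have $\theta_F=\theta_G=0$. There $\widetilde{\mathcal Z}^*=\zeta_1(p)-\zeta_2(p)$, where $\zeta_1=\sqrt{1-\lambda}\,\mathcal B_1^*$ and $\zeta_2=\sqrt\lambda\,\mathcal B_2^*$. These vanish at $0$ and $1$, so
$$L_1^*=\nu(E)+\sum_{p\in D}|\mathcal C_p|\,(\zeta_1(p)-\zeta_2(p))_+. \tag{11}$$

Fix $p\in D$, and let $j_F,j_G$ be the jumps of $T_F,T_G$ at $p$. Then $|\mathcal C_p|\le j_F\wedge j_G$. Note that $\gamma^{-1}(p+y/\rho)>p$ if and only if $y>\rho(\gamma(p)-p)$. With $u=\sqrt{1-\lambda}\,\mathcal B_1(p)$, identity (3) gives, for almost every $y$,
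$$(T_{F_n}-T_{F_n^*})(p+y/\rho)\to j_F\,\chi_1(y),\qquad \chi_1(y)=1\{y>u\}-1\{y>u+\zeta_1(p)\}.$$
The second sample gives $j_G\chi_2$ in the same way, and $\int\chi_i=\zeta_i(p)$.

The $\chi_i$ take values in $\{-1,0,1\}$, so $\chi_1>\chi_2$ forces $\chi_1\ge0\ge\chi_2$. Consequently,
$$(j_F\chi_1-j_G\chi_2)_+\ge(j_F\wedge j_G)(\chi_1-\chi_2)_+.$$
By Fatou's lemma, for every neighbourhood $N_p$ of $p$,
$$\liminf\int_{N_p}\Delta_+\ge|\mathcal C_p|\,(\zeta_1(p)-\zeta_2(p))_+.$$

Let $D'\subset D$ be finite, and let $\varphi$ be continuous, with $0\le\varphi\le1$ and $\varphi=0$ near $D'$. Choosing disjoint neighbourhoods on which $\varphi$ vanishes, we get
$$\liminf\int\Delta_+\ge\int\varphi\,d\nu+\sum_{p\in D'}|\mathcal C_p|\,(\zeta_1(p)-\zeta_2(p))_+.$$
The supremum of the first term over $\varphi$ is $\nu^+([0,1]\setminus D')\ge\nu(E)$. Letting $D'\uparrow D$ and using (11) proves the claim.

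*Step 2: non-degeneracy.* We have $\int\mathcal Z_F\,ds=\mathcal T_F(0,1)=2\int\bar F\,\mathcal B_1(F)\,dx$. Hence $\int\widetilde{\mathcal Z}$ has variance
$$4\operatorname{Var}\{\sqrt{1-\lambda}\,T_F(U_1)-\sqrt\lambda\,T_G(V_1)\}.$$
Since $dT_F=(1-p)\,dQ_F$, this is positive under independent sampling by Assumption 1.

For matched pairs, suppose that $T_F(U_1)=T_G(V_1)+c$. Comparing quantile functions gives $T_F=T_G+c$, and so $Q_F=Q_G+c$. It also gives $T_G(U_1)=T_G(V_1)$, and so $Q_G(U_1)=Q_G(V_1)$. Then $X_1-Y_1=c$, which is excluded.

It follows that $\Lambda^*\ge L'-o_p(1)$ for a function $L'$ of the starred bridges with $\mathbb P(L'>0)\ge1/2$. For $\pi_1$, take $L'=\int d\nu=\int\widetilde{\mathcal Z}^*$. For $\pi_r'$, take $L'=\Psi_r(\widetilde{\mathcal Z}^*)$.

*Step 3: the level.* Suppose first that $\widetilde{\mathcal Z}1_{\mathcal C}=0$ almost surely, so that $\Lambda\to_p0$. Choose $c>0$ with $\mathbb P(L'\ge c)>\alpha$. By Lemma 3, the rejection probability tends to zero.

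Otherwise, the integral of $\widetilde{\mathcal Z}$ over some bounded subset of $\mathcal C$ is non-degenerate, so $\mathbb P(L_r>0)\ge1/2$. The function $t\mapsto\mathbb P(L_r\le t)$ is positive on $(0,\infty)$, because centred Gaussian measures on $L^r$ charge every ball around zero. It is log-concave because Gaussian measures are (Borell, 1974). It is therefore continuous on $(0,\infty)$.

For $\alpha<\alpha'<1/2$, choose $c>0$ with $\mathbb P(L_r\ge c)=\alpha'$. By Step 1 and Lemma 3, rejection implies $\Lambda>c-\epsilon$, outside an event of vanishing probability. Thus $\limsup\mathbb P(\pi<\alpha)\le\mathbb P(L_r\ge c-\epsilon)$. Let $\epsilon\downarrow0$ and $\alpha'\downarrow\alpha$.

If $F=G$ and $\pi=\pi_r'$, then $\Lambda^*\to_pL_r^*$. Applying Lemma 3 to $-\Lambda^*$, with $\alpha'<\alpha$, gives the reverse inequality.

Finally, linear interpolation changes $T_H$ by $\mu_H/(2n)$ in $L^1$. Since $\bar H\le\sqrt n\,\bar H^{3/2}$, on $\Omega$ we have $n^{-1/2}\mu_H\le n^{-1/2}M+\kappa^3\int_M^\infty\bar F^{3/2}$ for every $M$. The change is thus $o_p(n^{-1/2})$, and the conclusions are unaffected. ∎

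**Proof of Proposition 2.** We first let the density depend on $n$, and then use Baire's theorem to obtain a fixed one.

*Step 1: a nearly empty interval.* Let $f^0$ be a continuous density on $[0,\infty)$ that is positive exactly on $[0,c)\cup(c+1,c+2)$, for some $c>0$. Put $p_0=\int_0^cf^0$ and $\sigma^2=p_0(1-p_0)$, and fix $w>0$.

Let $\psi$ be a continuous density supported in $[0,c+2]$ and equal to a positive constant on $[c,c+1]$. Let $F=G$ have density $(1-\epsilon_n)f^0+\epsilon_n\psi$, with $\epsilon_n$ chosen so that $[c,c+1]$ has mass $w\sigma/\sqrt n$.

Put $A(y)=\min(y_+/w,1)$ and write $Q_F=A_n+D_n$, where
$$A_n(p)=\min\{(Q_F(p)-c)_+,1\}=A\big(\sqrt n\,(p-F(c))/\sigma\big).$$
The functions $D_n$ are nondecreasing, take values in $[0,c+1]$, and converge to a continuous function increasing from $0$ to $c+1$. The convergence is therefore uniform. Hence $D_n\circ\gamma^{-1}-D_n$ is $o(1)$ uniformly, and its $L^1$ norm is at most $\|Q_H-Q_F\|_1=O(n^{-1/2})$. Because $r>1$, its $L^r$ norm is $o(n^{-1/(2r)})$. By (1),
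$$T_H-T_F=(1-p_0)(A_n\circ\gamma^{-1}-A_n)+o(n^{-1/(2r)})\quad\text{in }L^r.$$
Linear interpolation does not affect this expansion. It changes $T_H$ by $O(1/n)$ in $L^1$, and uniformly by at most the largest jump of $Q_H$, including $Q_H(0+)$. This jump tends to zero because the jumps of $\gamma^{-1}$ are $o(n^{-1/2})$.

Divide both statistics by $(1-p_0)(\sigma/\sqrt n)^{1/r}$ and substitute $y=\sqrt n(p-F(c))/\sigma$. By Vervaat's lemma, there are independent standard normal variables $u,v,u^*,v^*$ such that the test statistic tends to $\phi(v-u)$, where $\phi(t)=\Psi_r(A(\cdot+t)-A)$ is nondecreasing. The bootstrap statistic tends to
$$\Psi_r\big([A(\cdot+v+v^*)-A(\cdot+v)]+[A(\cdot+u)-A(\cdot+u-u^*)]\big).$$

The first bracket can be positive only for $y<w-v$, and the second only for $y>-u$. On the event $\{v-u\ge w\}$, these ranges are disjoint. On that event, the bootstrap limit is at most the $\ell^r$ norm of $(\phi(u^*),\phi(v^*))$, while the limit of the test statistic is at least $\phi(w)$. Define
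$$q(w)=\mathbb P\big\{\|(\phi(u^*),\phi(v^*))\|_{\ell^r}\ge\phi(w)\big\}.$$
Averaging over $K$ replicates, as in Lemma 3, shows that
$$q(w)<\alpha\quad\Longrightarrow\quad\liminf\mathbb P(\pi_r<\alpha)\ge1-\Phi(w/\sqrt2), \tag{12}$$
where $\Phi$ is the standard normal CDF.

*Step 2: the choice of $w$.* For $r<\infty$ and $0\le t\le1$, direct integration gives $\phi(tw)^r=w\,\ell(t)$, where
$$\ell(t)=t^r\Big(1-\frac{r-1}{r+1}\,t\Big).$$
Since $r>1$, the ratio $\ell(t)/t$ is strictly increasing on $(0,1]$. If $x^2+y^2\le1/2$, then $x_++y_+\le1$ and $x_+,y_+<1$. Hence
$$\|(\phi(xw),\phi(yw))\|_{\ell^r}<\phi(w).$$
This also holds for $r=\infty$, where $\phi(tw)=\min(t_+,1)$. By compactness, it holds whenever $x^2+y^2\le\omega$, for some $\omega>1/2$ depending only on $r$. Thus $q(w)\le e^{-\omega w^2/2}$.

Choose $w$ so that this bound equals $\alpha/2$. As $\alpha\to0$, the right side of (12) is then $\alpha^{1/(2\omega)+o(1)}$, and $1/(2\omega)<1$.

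For $r=\infty$ we have exactly $q(w)=1-\Phi(w)^2$. The value $w=1.96$ gives $q(w)<0.05$ and $1-\Phi(w/\sqrt2)>0.082$. The value $w=2.58$ gives $q(w)<0.01$ and $1-\Phi(w/\sqrt2)>0.033$.

*Step 3: a fixed density.* The continuous densities on $[0,\infty)$ with $e^xf(x)\to0$ form a complete metric space under $\sup_xe^x|f_1(x)-f_2(x)|$. For each $N$, the set $\{f:\min_{[0,N]}f>0\}$ is open and dense. The densities $f^0$ of Step 1 are also dense, as one sees by cutting off a positive density far out and renormalising.

For fixed $n$, the rejection probability is continuous in total variation, and hence in this metric. Fix $\alpha'<1-\Phi(w/\sqrt2)$. The set of densities whose rejection probability exceeds $\alpha'$ for some $n\ge N$ is open. It is dense by (12), since the densities in Step 1 converge to $f^0$. By Baire's theorem, some $f$ lies in all these open sets. This $f$ is strictly positive and satisfies $\limsup\mathbb P(\pi_r<\alpha)\ge\alpha'$. ∎

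**Proof of Proposition 3.** Take any sequence in $\mathcal P$, and pass to a subsequence along which the copulas converge. Let $s_0=2+\sup_{\mathcal P}(\mu_F\vee\mu_G)$. With probability tending to one, all differences of diagonal transforms vanish outside $[0,s_0]$. By Theorem 2, $\rho\Psi_r(e^*)$ and $\rho\|\widehat\xi-\xi\|_r$ are $O_p(1)$. This proves part 2.

For part 1, let
$$L=\Psi_r\Big(\Big\{\frac{\rho}{\sqrt n}\mathcal Z_{F,n}-\frac\rho{\sqrt m}\mathcal Z_{G,m}\Big\}1_{[0,s_0]}\Big),$$
and let $L^*$ be its starred copy. Under the null hypothesis, Theorem 2 gives $\rho\Psi_r(\widehat\xi)\le L+o_p(1)$.

The map $\tau_n$ is continuous, and $\|\tau_n-\iota\|_\infty\le h$ with probability tending to one. On this event, every $s$ equals $\tau_n(t)$ for some $t$ with $|t-s|\le h$. The same holds for the second sample. Theorem 2 therefore gives $\rho\Psi_r(e^*)\ge L^*-o_p(1)$.

For $\alpha'\in(\alpha,1)$, choose $c_n$ with $\mathbb P(L\ge c_n)\ge\alpha'\ge\mathbb P(L>c_n)$. By Lemma 3, outside an event of vanishing probability, rejection implies $\rho\Psi_r(\widehat\xi)>c_n+\eta/2$, and hence $L>c_n$. Let $\alpha'\downarrow\alpha$. ∎

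**Proof of Proposition 4.** By dominated convergence, $\mathbb E\|H-F\|_1\to0$. By (1), $\|S_H-S_F\|_1\to_p0$. If $X$ is not NBUE, the test statistic therefore has a positive limit, while the bootstrap statistic tends to zero.

Now let $X$ be NBUE, and rescale so that $\mu_F=1$. The inequality $\int_x^\infty\bar F\le\bar F(x)$ integrates to $\mathbb EX^2\le2$. Apply (7) with $I=I_H/\mu_H$. This shows that $R[S_H]$ satisfies (5) with $b_n$ replaced by $\{b_n-b_n(\infty)\,I_F\circ x_F\}/\mu_H$.

By the proof of Theorem 2, this function converges uniformly, in probability, to a bounded and uniformly continuous limit. Inequality (6) and bounded convergence on $[0,2]$ then give
$$\sqrt n(R[S_{F_n}]-R_F)\to_p\mathcal Z^S:=\mathcal Z_F-b(\infty)\,\theta_F\,I_F\circ x_F\quad\text{in }L^1,$$
together with the bootstrap analogue. By Lemma 1,
$$\sqrt n\,\Psi_1(\iota-S_{F_n})\le\sqrt n\,\Psi_1(S_F-S_{F_n})\to_p\Psi_1(\mathcal Z^S),$$
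and $\sqrt n\,\Psi_1(S_{F_n}-S_{F_n^*})$ tends to the starred copy of this limit. Step 3 of Proposition 1 applies once we know that $\mathcal Z^S$ is non-degenerate.

Let $\varphi\ne0$ be continuous, with $0\le\varphi\le1$ and support in $(0,\epsilon)$. Then
$$\int\varphi(R_F)\mathcal Z^S\,ds=\int\varphi\,d\mathcal T_F-b(\infty)\int\varphi\,T_F\,dp.$$
The first term is $\int\mathcal B_1\,d\varsigma$ for a finite measure $\varsigma$ on $(0,\epsilon]$. The whole expression thus has the variance of
$$\int1\{U_1>p\}\,d\varsigma(p)-X_1\int\varphi\,T_F\,dp.$$
On $\{U_1>\epsilon\}$ the first term is constant. For small $\epsilon$, $X_1$ is not constant on this event. Since $T_F\ge\iota$, we have $\int\varphi T_F>0$, so the variance is positive. ∎

**Proof of Proposition 5.** We have $R[-W_H](s-\mu_F)=R_H(s-n^{-1/2}b_n(\infty))$. This function of $s$ satisfies (5) with $b_n-b_n(\infty)$ in place of $b_n$. After translation by $\mu_F$, the proof of Theorem 2 therefore applies with $b-b(\infty)$ in place of $b$. The proof of Proposition 3 then carries over, with $[-s_0,s_0]$ in place of $[0,s_0]$.

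For fixed $F$, bounded convergence gives the $L^1$ limit $\mathcal Z_F-b(\infty)\theta_F$ and its bootstrap analogue. The image of this limit under $R_F$ is $\mathcal T_F(dp)-b(\infty)\,dp$. The limit is unchanged where $\theta_F=0$, the jumps of $-W_F$ are those of $T_F$, and $\mu_H\to_p\mu_F$. Hence Corollary 1, consistency, and Steps 1 and 3 of Proposition 1 carry over.

In Step 2, take $L'=\int\varphi\,d\nu$, with $\varphi$ as in the preceding proof. Its variance is that of a sum of two terms. One is constant on $\{U_1\wedge V_1>\epsilon\}$. The other is a nonzero multiple of $\sqrt{1-\lambda}\,X_1-\sqrt\lambda\,Y_1$, which by Assumption 1 is not constant on that event for small $\epsilon$. Thus $\mathbb P(L'>0)=1/2$, as required. ∎
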